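\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\Var}{Var}
\newcommand{\F}{\mathcal{F}}
\newcommand{\qv}[1]{\langle #1\rangle}

\title{A Short Proof of the Pathwise Debt Bounds for Wireless Networks with Hard Deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the framework of Hou, Borkar and Kumar, an access point sends packets with hard deadlines over unreliable channels, and the debt of a client is its shortfall in timely deliveries. Singh, Hou and Kumar bounded the debts under the maximum weighted debt first (MWDF) policy in heavy traffic, almost surely and on the scale $\phi(t)=\sqrt{2t\log\log t}$. They treated two clients, one-slot frames and symmetric clients separately. We give one short proof that covers all these cases. As in their work, we assume that the capacity constraint for the set of all clients is tight, and that the constraints for its nonempty proper subsets are slack. The number of clients, the frame length and the channel reliabilities are otherwise arbitrary. The proof consists of two one-frame calculations, followed by the strong law and the law of the iterated logarithm for martingales. It needs no drift theorem and no Markov chain theory. Under the same assumption it gives the exact value of $\limsup_t d_j(t)/\phi(t)$ for each debt $d_j$, and shows that MWDF minimizes the largest of these values after weighting by inverse channel reliability.
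\end{abstract}

\section{Introduction}\label{sec:intro}
An access point serves $N$ clients in slotted time, and the slots are grouped into frames of length $\tau$. Each client has one new packet per frame, which is lost unless it is delivered within that frame. A slot carries at most one transmission. A transmission to client $j$ succeeds with probability $p_j\in(0,1]$, independently of the past, and the access point learns the outcome at once. Client $j$ asks for $q_j\in[0,1]$ deliveries per frame in the long run.

This model is due to Hou, Borkar and Kumar~\cite{hbk}, who also found its rate region. Let $\gamma_1,\ldots,\gamma_N$ be the numbers of attempts that the packets of a frame need. They are independent and geometric, with means $1/p_j$ and variances $v_j:=(1-p_j)/p_j^2$. For $S\subseteq[N]:=\{1,\ldots,N\}$ define the slack
\begin{equation}\label{slack}
\epsilon_S:=E\min\Big(\tau,\sum_{j\in S}\gamma_j\Big)-\sum_{j\in S}\frac{q_j}{p_j}.
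\end{equation}
The first term is $\tau(1-I_S)$, where $I_S$ is the mean fraction of a frame left idle by the clients of $S$. The requirements can be met exactly when every slack is nonnegative. We study the heavy traffic regime in which
\begin{equation}\label{heavy}
\epsilon_{[N]}=0,\qquad \epsilon_S>0\ \text{ for }\ \emptyset\ne S\subsetneq[N].
\end{equation}

The debt $d_j(t)$ is $tq_j$ minus the number of deliveries to client $j$ in frames $0,\ldots,t-1$. At the start of frame $t$, the MWDF policy ranks the clients by decreasing $d_j(t)/p_j$, with ties broken in any way. It then serves them in that order, retrying each packet until it is delivered or the frame ends.

Meeting the requirements says only that the debts grow sublinearly. Singh, Hou and Kumar~\cite{shk} obtained much finer information. Put $\phi(t):=\sqrt{2t\log\log t}$ and $c_j:=q_jv_j$. Their main result is that under MWDF, in the regime~\eqref{heavy} with $\tau=1$,
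\begin{equation}\label{old}
\limsup_{t\to\infty}\frac{d_j(t)}{\phi(t)}\le\frac{p_j}{N}\sum_{k=1}^N\sqrt{c_k}\quad\text{a.s.}
\end{equation}
(Theorems 3 and 5 of~\cite{shk}). For $N=2$ and general $\tau$ they add the standard deviation $\sigma_I$ of the idle time to the sum (Theorem 4). For symmetric clients they find the exact upper limit and deduce that MWDF is optimal (Theorem 6 and Section VI-A).

We prove all of these statements together. For every $N$ and $\tau$, under~\eqref{heavy}, we show that the left side of~\eqref{old} equals $p_j\sigma/N$ for an explicit constant $\sigma\le(\sum_kc_k)^{1/2}$. We also show that no policy improves on this value for all clients at once.

The plan is that of~\cite{shk}: the weighted debts stay close to each other, and their sum obeys a law of the iterated logarithm. Both steps become simpler. For the first, the proofs of the bounds in~\cite{shk} analyze a piecewise linear Lyapunov function case by case, above and below a threshold. They then invoke an exponential moment theorem of Hajek~\cite{hajek}, in the form given in~\cite{es}. We instead use a potential whose mean grows by at most one per frame from \emph{every} state, so that Markov's inequality suffices. For the second step, \cite{shk} counts the attempts given to each client, and estimates one martingale per client and the idle time separately. We observe that an increment of the sum is, up to a constant, the conditional mean of the work left at the deadline. This gives its mean and its exact variance. The gain concerns unequal clients, since for fully symmetric clients the argument of~\cite{shk} is already very short.

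Closeness of the weighted debts is a form of state space collapse. For MaxWeight scheduling this was studied in~\cite{stolyar,es}, and the recent finite-time version in~\cite{ltx} also proceeds through the drift of a norm and Hajek's method. For the present model, Guo and Hou~\cite{gh} combine a quadratic Lyapunov function with Foster's criterion for a closely related policy. They obtain collapse in probability, and leave the variance of the sum as a limit depending on the policy. Our summation by parts is the one in their equation (21), and the mean identity behind it comes from~\cite{hbk}. The exponential potential of centered loads is borrowed from the analysis of balanced allocations by Peres, Talwar and Wieder~\cite{ptw}; see also~\cite{ls}. We need only one side of their potential, and need not show that it ever decreases. Finally, the authors of~\cite{shk} extended their analysis to general frame lengths in~\cite{shk2}. We have not been able to consult that text, and we claim no priority for the generality of our statements.

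Section~\ref{sec:form} fixes the notation, and Section~\ref{sec:prelim} studies the sum of the weighted debts. Section~\ref{sec:main} proves the collapse and the main theorems. Section~\ref{sec:cases} reads off the results of~\cite{shk}, and Section~\ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:form}
In each slot a policy transmits an undelivered packet or idles. It may use the outcomes of its earlier transmissions and its own randomness, which is independent of the channels. Let $\F_t$ be generated by that randomness and by the transmissions and outcomes of frames $0,\ldots,t-1$. We write $E_t$ and $\Var_t$ for the mean and variance given $\F_t$, and $\Delta X(t):=X(t+1)-X(t)$.

A policy \emph{gives priority to} $S$ in a frame if it transmits a packet of $S$ in every slot in which one is still undelivered. It is \emph{non-idling} if it always gives priority to $[N]$. The MWDF policy gives priority to each initial segment of its ranking.

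Let $g_j(t)$ be the indicator that the packet of client $j$ is delivered in frame $t$, so that $\Delta d_j=q_j-g_j$. Define
\[
x_j:=\frac{d_j}{p_j},\qquad W:=\sum_{j=1}^Nx_j,\qquad y_j:=x_j-\frac WN .
\]
These processes start at zero and have bounded increments. In particular $|\Delta y_j|\le b:=2/\min_kp_k$. Lastly, put
\begin{align}
R_S&:=\Big(\sum_{j\in S}\gamma_j-\tau\Big)^+,\notag\\
\sigma^2&:=\Var R_{[N]}-\sum_{j=1}^N(1-q_j)v_j.\label{sigma}
\end{align}
The proof of Theorem~\ref{thm:main} shows that the right side of~\eqref{sigma} is nonnegative under~\eqref{heavy}, and $\sigma$ denotes its nonnegative square root.

\section{Preliminary Results}\label{sec:prelim}
For a martingale $M$ let $\qv{M}(t):=\sum_{s<t}\Var_s\Delta M(s)$. We quote two classical limit theorems, both of which are also used in~\cite{shk}.

\begin{theorem}[Chow~\cite{chow}, Stout~\cite{stout}]\label{thm:classical}
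Let $M$ be a martingale with $M(0)=0$ and uniformly bounded increments. Then $M(t)=o(t)$ a.s. If $\qv{M}(t)\to\infty$ a.s., then $\limsup_tM(t)/\phi(\qv{M}(t))=1$ a.s.
\end{theorem}

Consequently, for such a martingale and any constant $c\ge0$, almost surely
\begin{equation}\label{lil}
\frac{\qv{M}(t)}{t}\to c^2\ \Longrightarrow\ \limsup_{t\to\infty}\frac{\pm M(t)}{\phi(t)}=c.
\end{equation}
Here $\qv{M}$ need not diverge a.s. Indeed, let $B$ be an independent simple symmetric random walk. The theorem applies to $\pm M+\delta B$, whose bracket is $\qv{M}(t)+\delta^2t$, and it gives $\limsup_t|B(t)|/\phi(t)=1$. Letting $\delta\downarrow0$ along a sequence yields~\eqref{lil}.

The first calculation looks at the work that remains when the deadline arrives.

\begin{lemma}\label{lem:work}
If a policy gives priority in frame $t$ to a set $S$ determined by $\F_t$, then
\begin{equation}\label{mean}
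E_t\sum_{j\in S}\Delta x_j(t)=-\epsilon_S.
\end{equation}
If $\epsilon_{[N]}=0$ and the policy is non-idling, then $W$ is a martingale and
\begin{equation}\label{bracket}
\qv{W}(t)=\sigma^2t-\sum_{j=1}^Nv_jd_j(t)+o(t)\quad\text{a.s.}
\end{equation}
\end{lemma}

\begin{proof}
Form $R_S$ from the variables $\gamma_j$ of frame $t$, which are independent of $\F_t$. Since $S$ has priority, $R_S$ is the number of further attempts that its packets would need after the deadline. Observing the frame reveals $\gamma_j$ for each delivered packet. For each undelivered packet it reveals only that $\gamma_j$ exceeds the number of attempts made. So, given $\F_{t+1}$, the remaining needs of the undelivered packets are again independent geometric variables with parameters $p_j$. Hence
\begin{align}
E[R_S\mid\F_{t+1}]&=\sum_{j\in S}(1-g_j)/p_j,\label{cm}\\
\Var(R_S\mid\F_{t+1})&=\sum_{j\in S}(1-g_j)v_j.\label{cv}
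\end{align}
Apply $E_t$ to~\eqref{cm} and use $R_S=\sum_S\gamma_j-\min(\tau,\sum_S\gamma_j)$. This shows that $E_t\sum_Sg_j/p_j$ is the first term of~\eqref{slack}, which proves~\eqref{mean}.

Now take $S=[N]$. By~\eqref{mean}, $W$ is a martingale. The increment $\Delta W$ differs from~\eqref{cm} by a constant, so~\eqref{cv} and the law of total variance give
\begin{align}
\Var_t\Delta W&=\Var R_{[N]}-\sum_jv_jE_t(1-g_j)\notag\\
&=\sigma^2-\sum_jv_jE_t\Delta d_j.\label{var}
\end{align}
Sum over the frames. The difference $d_j(t)-\sum_{s<t}E_s\Delta d_j(s)$ is a martingale with bounded increments, hence $o(t)$ a.s., and~\eqref{bracket} follows.
\end{proof}

\section{Multiple Users With General Frame Length}\label{sec:main}
The second calculation shows that MWDF keeps the weighted debts together.

\begin{lemma}\label{lem:collapse}
Assume~\eqref{heavy}. Under the MWDF policy, $y_j(t)=O(\log t)$ a.s.\ for every $j$.
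\end{lemma}

\begin{proof}
Choose $\epsilon\in(0,1]$ with $\epsilon\le\epsilon_S$ for all nonempty proper subsets $S$, and set
\[
\theta:=\frac{\epsilon}{Nb^2},\qquad V(t):=\sum_{j=1}^Ne^{\theta y_j(t)}.
\]
Condition on $\F_t$, and number the clients by their rank in frame $t$. Put $a_j:=e^{\theta y_j(t)}$. Then $a_1\ge\cdots\ge a_N$, and $a_N\le1$ because the $y_j$ sum to zero.

Put $\mu_j:=E_t\Delta y_j$, which equals $E_t\Delta x_j$ because $W$ is a martingale. By~\eqref{mean}, the sum $\mu_1+\cdots+\mu_k$ is at most $-\epsilon$ for $k<N$ and is zero for $k=N$. Summing by parts,
\begin{align*}
\sum_ja_j\mu_j&=\sum_{k<N}(a_k-a_{k+1})(\mu_1+\cdots+\mu_k)\\
&\le-\epsilon(a_1-a_N)\le\epsilon(1-a_1).
\end{align*}
Since $\theta b\le1$ and $e^z\le1+z+z^2$ for $|z|\le1$,
\[
E_t\Delta V\le\theta\epsilon(1-a_1)+\theta^2b^2Na_1=\theta\epsilon\le1.
\]
Thus $EV(t)\le N+t$, and $\Pr(V(t)>t^3)\le(N+t)/t^3$ is summable. By the Borel--Cantelli lemma, a.s.\ $\max_jy_j(t)\le(3/\theta)\log t$ for all large $t$. The lower bound follows from $y_j=-\sum_{k\ne j}y_k$.
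\end{proof}

\begin{theorem}\label{thm:main}
Assume~\eqref{heavy}. Under the MWDF policy, for every $j$ and both signs,
\begin{equation}\label{exact}
\limsup_{t\to\infty}\frac{\pm d_j(t)}{\phi(t)}=\frac{p_j\sigma}{N}\quad\text{a.s.}
\end{equation}
Moreover $\sigma^2\le\sum_kc_k$, with equality when $\tau=1$. In particular~\eqref{old} holds for every $N$ and $\tau$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:collapse}, $x_j(t)=W(t)/N+O(\log t)$. As $W(t)=o(t)$, every debt is $o(t)$. So~\eqref{bracket} gives $\qv{W}(t)/t\to\sigma^2$, and in particular $\sigma^2\ge0$. Applying~\eqref{lil} to $W$ proves~\eqref{exact}.

The map $z\mapsto(z-\tau)^+$ is $1$-Lipschitz, so it cannot increase a variance. Hence $\Var R_{[N]}\le\sum_kv_k$, which is the same as $\sigma^2\le\sum_kc_k$. If $\tau=1$ then $R_{[N]}=\sum_k\gamma_k-1$, and equality holds. Finally $(\sum_kc_k)^{1/2}\le\sum_k\sqrt{c_k}$.
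\end{proof}

\subsection{Optimality of the MWDF Policy}
Following~\cite{shk}, we measure a policy by the cost
\[
J:=\max_j\ \limsup_{t\to\infty}\frac{d_j(t)}{p_j\phi(t)}.
\]
The comparison in~\cite{shk} is made within a class of policies whose scaled debts have prescribed limiting behavior. That restriction is not needed here.

\begin{theorem}\label{thm:opt}
Assume~\eqref{heavy}. Every policy has $J\ge\sigma/N$ a.s., and MWDF has $J=\sigma/N$ a.s.
\end{theorem}

\begin{proof}
The second claim is Theorem~\ref{thm:main}. For the first, take a non-idling policy and work on the event $J<\infty$. There $\limsup_tx_j(t)/t\le0$ for all $j$. Since $\sum_jx_j(t)=W(t)=o(t)$, each $x_j(t)$ is $o(t)$. By~\eqref{bracket} and~\eqref{lil}, almost surely on this event,
\[
\sigma=\limsup_{t\to\infty}W(t)/\phi(t)\le NJ.
\]

Now take any policy, and run a second one on the same variables $\gamma_j$. In each frame the second makes the transmissions of the first, in the same order but without the idle slots. It then spends the slots saved on any packets still undelivered. This is a valid policy, because an idle slot reveals nothing and the extra outcomes can be ignored when simulating the first policy. It is non-idling, and it delivers every packet that the first delivers. Its cost is therefore no larger.
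\end{proof}

\section{Special Cases}\label{sec:cases}
It remains to match the hypotheses and constants with those of~\cite{shk}.

\subsection{Multiple Users With One-Slot Frames}
Let $\tau=1$ and $\sum_jq_j/p_j=1$. For nonempty $S$ we have $\epsilon_S=\sum_{j\notin S}q_j/p_j$, so~\eqref{heavy} says that every $q_j$ is positive. Theorem~\ref{thm:main} then gives
\[
\limsup_{t\to\infty}\frac{d_j(t)}{\phi(t)}=\frac{p_j}{N}\sqrt{c_1+\cdots+c_N}\quad\text{a.s.},
\]
which implies Theorems 3 and 5 of~\cite{shk}.

The proofs in~\cite{shk} also use positivity of the $q_j$, and it cannot be dropped. To see this, let $N=2$, $q_1=p_1<1$ and $q_2=0$. Client 1 can receive its packet only in frames with $\gamma_1=1$. So $d_1$ dominates a centered Bernoulli walk, and $\limsup_td_1(t)/\phi(t)\ge p_1\sqrt{c_1}$. This is twice the right side of~\eqref{old}.

\subsection{Two Users With Any Frame Length}
For $N=2$, the hypothesis in~\cite{shk} is that the constraint for $\{1,2\}$ is the only tight one, which is~\eqref{heavy}. Theorem~\ref{thm:main} bounds the upper limit by $p_j\sqrt{c_1+c_2}/2$. This implies the bound $p_j(\sqrt{c_1}+\sqrt{c_2}+\sigma_I)/2$ in Theorem 4 of~\cite{shk}, and shows that the idle time term can be omitted.

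\subsection{Symmetric Users}
Let $p_j\equiv p$, $q_j\equiv q$ and $\epsilon_{[N]}=0$, and let $K$ be binomial with parameters $\tau$ and $p$. The number of deliveries to a set $S$ of $k$ clients with priority is distributed as $\min(k,K)$. Using~\eqref{mean} for $[N]$ and for $S$, we get $Nq=E\min(N,K)$ and
\[
p\,\epsilon_S=k\,E\big[\min(1,K/k)-\min(1,K/N)\big].
\]
For $0<k<N$ this is positive whenever $\Pr(0<K<N)>0$. So~\eqref{heavy} holds unless $p=1$ and $\tau\ge N$. In that exceptional case $q=1$ and $\sigma=0$. The debts vanish under MWDF and are nonnegative under every policy, so the conclusions of Theorems~\ref{thm:main} and~\ref{thm:opt} are immediate.

With equal reliabilities, the last sum in~\eqref{var} is a multiple of $E_t\Delta W=0$. Therefore
\[
\sigma^2=\Var_t\Delta W=\frac{\Var\min(N,K)}{p^2}.
\]
So $\sigma$ is the constant $\sigma_{p,\tau}$ of~\cite{shk}, which is called a variance there but is used as a standard deviation. Theorems~\ref{thm:main} and~\ref{thm:opt} now give Theorem 6 of~\cite{shk} and the optimality statement that follows it.

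\section{Conclusions and Further Work}\label{sec:concl}
When only the constraint for the set of all clients is tight, the pathwise behavior of MWDF follows from two calculations. The work left at the deadline determines the mean and variance of the increments of the total weighted debt. An exponential potential keeps each weighted debt within $O(\log t)$ of the average. We have not treated requirement vectors at which several constraints are tight. The example in Section~\ref{sec:cases} shows that~\eqref{old} can fail at such points, so a different statement is needed there.

\end{document}
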